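# Two Bands Suffice: Exact Hyperspectral Anomaly Detection near the Completion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered tensor decomposition models a hyperspectral image as a low rank background plus anomalies that occupy whole pixels. We ask how many clean pixels this model needs. For an $n\times n$ image with one band, stable recovery of an incoherent background of bounded rank requires a clean fraction of order $n^{-1/2}$. We prove that a second band lowers the requirement to $n^{-1}$, up to logarithmic factors, which is the order needed even when the clean pixels are known. The anomalies are independent draws from an arbitrary unknown law, with no symmetry or moment assumption. A polynomial time algorithm recovers the background, up to a constant spectrum, in all spectral directions but one. If the anomalies do not concentrate near a line, it recovers the background and every anomaly exactly. The stable threshold is optimal up to logarithms in both the image size and the rank. The standard convex model remains at $n^{-1/2}$ for every fixed number of bands.

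## 1. Introduction

A hyperspectral image records a spectrum at each pixel, and hyperspectral anomaly detection (HAD) seeks the pixels whose spectra depart from the background. An anomaly affects a whole pixel, so the errors in different bands share their locations. This paper determines how much that sharing is worth. Related work includes low rank models for HAD, recovery theory for robust principal component analysis (RPCA), and estimation from samples of unequal quality.

Among low rank models, the layered tensor decomposition (LTD) of Yu, Dai and Bai [1] combines a spectral basis with a low tubal rank coefficient tensor. Each layer has its own anomalies, which receive a nonconvex pixelwise penalty. Under a boundedness assumption, their algorithm converges to a critical point. They do not address when the true background and anomalies can be recovered. The standard convex alternative combines the tensor nuclear norm with the sum of the norms of the anomalous spectra [2].

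Recovery theory has mainly treated scalar errors [3]. Let $p$ be the fraction of clean entries. For errors with random signs, Ganesh et al. [4] allow any constant $p>0$. Chen et al. [5, Theorem 2] allow $p^2\gtrsim \mu r\log^6n/n$, where $r$ is the rank and $\mu$ includes a joint incoherence parameter. For noisy scalar data, d'Orsi et al. [6] show that the order $\sqrt{r/n}$ is optimal. If the clean positions are known, the problem is matrix completion, and $p\gtrsim\mu r\log^2n/n$ suffices [7]. Thus, for scalar data, not knowing the positions costs a square root.

In estimation, vector samples are known to be easier to weight than scalar ones. This goes back to Neyman and Scott [8]. For Gaussian samples with a common mean and unknown variances, Compton and Valiant [9] obtain rates comparable to knowing the variances already in dimension two. For scalar regression with symmetric unimodal errors, Compton and Schramm [10] improve the exponent $1/2$ to $3/4$ and give evidence that efficient methods stop there. Shared error locations also help in decoding a known linear code [11].

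Two difficulties remain in HAD. The background lies in unknown subspaces, and the anomaly law is unknown and may be asymmetric and highly anisotropic. We address both with a nonconvex score, a spectral metric that changes at each iteration, and a low rank estimator that needs no singular value gap. The contributions are as follows, where $K$ is the product of rank and standard incoherence.

1. For every anomaly law, $p\gtrsim K^2/n$ suffices, up to logarithms, to recover all spectral directions but one, modulo a constant spectrum (Theorems 1 and 2).
2. If the anomalies do not concentrate near a line, the same condition gives exact detection and exact recovery (Theorem 3). Under standard incoherence alone, [5] requires $p\gtrsim K/\sqrt n$ and random signs.
3. The order $K^2/n$ in Theorem 1 is optimal, while one band needs order $K/\sqrt n$ (Theorem 4). The convex model does not obtain this gain (Theorem 5).

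## 2. Preliminaries

Table 1 lists the notation. The letter $C$ denotes absolute constants that may change from line to line.

**Table 1. Notations.**

| Notation | Description |
|---|---|
| $[n]$, $\mathbf 1$ | the set $\{1,\dots,n\}$, the all-ones vector |
| $X_{ij}$ | the tube $\mathcal X(i,j,:)$ of a tensor, or an entry of a matrix |
| $X_{I,J}$, $U_I$ | the submatrix on $I\times J$, the rows of $U$ indexed by $I$ |
| $\lvert x\rvert$, $\lVert X\rVert$, $\lVert X\rVert_F$ | Euclidean, spectral and Frobenius norms |
| $X^+$, $\mathrm{Id}$ | pseudoinverse, identity matrix |
| $*$, $\times_3$ | t-product and mode-3 product, as in [1] |

**Definition 1 (incoherence).** A tensor $\mathcal L\in\mathbb R^{n\times n\times n_3}$ is *$K$-incoherent* if there are matrices $U,V$ with orthonormal columns such that:

- the range of $U$ contains $\mathbf 1$ and the columns of every frontal slice of $\mathcal L$;
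- the range of $V$ contains $\mathbf 1$ and the rows of every frontal slice of $\mathcal L$;
- every row of $U$ and of $V$ has squared norm at most $K/n$.

In particular, $U$ and $V$ have at most $K$ columns. If they have $R$ columns and standard incoherence $\mu$, then $K=\mu R$.

We use three published results.

**Fact 1 (matrix Chernoff [12]).** Consider independent positive semidefinite $d\times d$ matrices of norm at most $a$, whose sum has mean $\vartheta\,\mathrm{Id}$. The sum lies between $\frac\vartheta2\mathrm{Id}$ and $2\vartheta\,\mathrm{Id}$, except with probability $2d\exp(-\vartheta/(8a))$.

**Fact 2 (matrix Bernstein [12]).** Let $N$ have at most $k\le n$ rows and columns, and independent centered entries with variance at most $v$ and absolute value at most $u$. Then $\|N\|\le C(\sqrt{vk\log n}+u\log n)$, except with probability $n^{-13}$.

**Fact 3 (completion [7]).** Suppose that the row and column leverage scores of an $n\times n$ matrix are at most $K/n$. Reveal each entry independently with probability $p\ge CK\log^2(2n)/n$. Then the matrix is the unique completion of minimum nuclear norm, except with probability $5(2n)^{-10}$.

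## 3. A two-band recovery method

We state the model and results, describe the spectral and spatial steps, and then analyze the resulting algorithm.

### 3.1 Model and main results

Eliminating the coefficient tensor from the two layers of LTD gives

$$
\mathcal H=\mathcal L+\mathcal E,\qquad \mathcal L=(\mathcal D*\mathcal Z^T)\times_3B,\qquad \mathcal E=\mathcal E_2\times_3B+\mathcal E_1,
$$

where $\mathcal D,\mathcal Z\in\mathbb R^{n\times r\times b}$ and $B\in\mathbb R^{n_3\times b}$. Each frontal slice of $\mathcal L$ is a linear combination of the products $D^{(k)}Z^{(l)T}$ of frontal slices. Definition 1 therefore applies with $R\le rb+1$, whatever $B$ is. We do not impose the normalization or nonnegativity constraints of [1].

Throughout, $\mathcal L$ is any fixed $K$-incoherent tensor with $|L_{ij}|\le M$. The tubes $E_{ij}$ are independent copies of a random vector $E$ of unknown law. For a noise level $0<\sigma\le M$, our condition is

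$$
\mathbb P(|E|\le\sigma)\ \ge\ p\ \ge\ C_0\,\frac{K^2\log^6n\,\log(nM/\sigma)}{n},\tag{3.1}
$$

where $C_0$ is a sufficiently large absolute constant. The algorithms are randomized. They are given $K$, $M$ and $\sigma$, but nothing else about the background or the law.

**Theorem 1 (two bands).** Let $n_3=2$ and assume (3.1). With probability at least $1-n^{-8}$, Algorithm 1 below returns a unit vector $f$ and a matrix $z$ such that, for some $c\in\mathbb R$,

$$
\max_{i,j}|z_{ij}-f^TL_{ij}-c|\le\sigma.\tag{3.2}
$$

**Theorem 2 (all directions but one).** Let $n_3\ge2$ and assume (3.1). A polynomial time algorithm returns an orthogonal projection $P$ of rank $n_3-1$ and a tensor $\widehat{\mathcal L}$. With probability at least $1-n_3^2n^{-8}$, there is $c\in\mathbb R^{n_3}$ such that

$$
\max_{i,j}|\widehat L_{ij}-PL_{ij}-c|\le n_3^{3/2}\sigma.
$$

The constant $c$ is unavoidable, because the law may have several equally heavy atoms. Theorem 4 shows that the exceptional direction is also unavoidable. Both disappear under a nondegeneracy condition. Write $E'$ for the first two coordinates of $E$.

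**Theorem 3 (exact recovery).** Let $n_3\ge2$ and $0<\varepsilon\le M$. Suppose that $p=\mathbb P(E=0)$ satisfies (3.1) with $\sigma=\varepsilon/n$, and that

$$
\mathbb P\big(E\ne0,\ |f^TE'-\tau|\le\varepsilon\big)\le p/100\quad\text{for all unit }f\in\mathbb R^2\text{ and all }\tau\in\mathbb R.\tag{3.3}
$$

Then a polynomial time algorithm has the following properties.

1. With probability at least $1-n^{-7}$, it flags every pixel with $|E'_{ij}|>\varepsilon$ and no pixel with $E_{ij}=0$.
2. If also $\mathbb P(E\neq0,\ |E'|\le\varepsilon)\le\delta/n^2$, it returns $\mathcal L$ and $\mathcal E$ exactly with probability at least $1-\delta-n_3n^{-7}$.

**Remark 1.** Suppose that $M\le n^{O(1)}$ and that, given $E\ne0$, every projection $f^TE'$ has density at most $n^{O(1)}$. Then both conditions hold with $\varepsilon=n^{-O(1)}$ and $\delta=1/n$, so exact recovery needs only

$$p\gtrsim K^2\log^7n/n.$$

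Condition (3.3) also holds for every law when $p\ge100/101$. Any two fixed linear combinations of bands may replace the first two bands.

**Remark 2.** Gaussian laws explain the exponent. In one band, mass $p$ in $[-\sigma,\sigma]$ permits a variance of order $\sigma^2/p^2$. In two bands with principal deviations $s_1\ge s_2$, mass $p$ in a disk of radius $\sigma$ forces $s_1s_2\lesssim\sigma^2/p$. One direction then has variance $O(\sigma^2/p)$. The proof finds such a direction for every law and at every scale.

### 3.2 Spectral extraction by a nonconvex score

Let $\gamma=1/\log n$. For $x\in\mathbb R^2$, define

$$
w(x)=(1+|x|^2)^{\gamma/2-1},\qquad \psi(x)=w(x)\,x.
$$

The map $\psi$ is the gradient of the nonconvex penalty $(1+|x|^2)^{\gamma/2}/\gamma$. It is a planar version of the vector field behind Stein's phenomenon [13] and Hardy's inequality. Applying a score entrywise before a spectral method is a known technique for scalar noise [14].

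**Lemma 1.** For $0<\gamma\le1$, the Jacobian $D\psi$ is symmetric, and:

1. $\operatorname{tr}D\psi\ge\gamma w$;
2. $|\psi|^2\le w^{1-\gamma}\le1$;
3. $|\nabla w|\le w$, $\|D\psi\|\le w$ and $\|D^2\psi\|\le Cw$. In particular, $w(x+y)\le3w(x)$ when $|y|\le1$.

*Proof.* We have

$$
\nabla w=-(2-\gamma)\frac{x}{1+|x|^2}\,w,\qquad D\psi=w\Big(\mathrm{Id}-(2-\gamma)\frac{xx^T}{1+|x|^2}\Big).\tag{3.4}
$$

This gives (1) and (3), since $xx^T/(1+|x|^2)$ has a bounded derivative. For (2), observe that $|\psi|^2\le(1+|x|^2)^{\gamma-1}\le w^{1-\gamma}$. ∎

Part (1) is where the second band is used. It fails for the same formula in dimension one.

### 3.3 Spatial extraction by median skeletons

Set

$$
\eta=c_0\gamma,\qquad T=\Big\lfloor2\log_2\frac{\sqrt K M}{\eta\sigma}\Big\rfloor+1,\qquad k=\frac{n}{4T(S+1)},
$$

where $S$ is an odd integer of order $\log n$, with a sufficiently large constant. The small absolute constant $c_0$ is fixed in Section 3.5, and $C_0$ is chosen after it. Condition (3.1) forces $n$ to be large and gives

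$$
pk\ge C_0'K^2\log^5n,\tag{3.5}
$$

where $C_0'$ can be made as large as needed.

**Splitting the pixels.** Independently and uniformly, give each row and each column a *class* $\alpha\in\{0,1\}$ and a *label* $(t,s)\in[2T]\times\{0,\dots,S\}$. This defines row groups $I_{\alpha,t,s}$ and column groups $J_{\alpha,t,s}$. By Fact 1, except with probability $n^{-10}$, all groups satisfy

$$
\frac{k}{2n}\mathrm{Id}\preceq U_I^TU_I\preceq\frac{2k}{n}\mathrm{Id},\qquad \frac{k}{2n}\mathrm{Id}\preceq V_J^TV_J\preceq\frac{2k}{n}\mathrm{Id}.\tag{3.6}
$$

We fix such a partition from now on. Since both ranges contain $\mathbf 1$, every group has between $k/2$ and $2k$ elements.

A pixel takes the label of its column if its row and column have the same class. Otherwise it takes the label of its row. Stage $t$ of the algorithm reads only pixels with labels $(t,\cdot)$, so different stages read independent data.

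**Measuring errors.** A *segment* is a set $\{i\}\times J$ or $I\times\{j\}$, where $I$ and $J$ are groups. For an $n\times n$ array $\Delta$ of scalars or vectors, define

$$
\|\Delta\|_\sharp=\max\Big\{\max_{i,j}|\Delta_{ij}|,\ \max_{\text{segments }\Sigma}\Big(\frac K{\#\Sigma}\sum_{(i,j)\in\Sigma}|\Delta_{ij}|^2\Big)^{1/2}\Big\}.
$$

Put $\operatorname{err}(\Delta)=\min_c\|\Delta-c\|_\sharp$, where $c$ ranges over constant arrays. This is a seminorm. The idea of controlling row and column norms together with entries comes from matrix completion [7, 15].

**The estimator.** Fix a stage $t$ and a tolerance $\beta>0$, and let $\lambda=3k\beta/K$. Let $X$ be a scalar array given on the pixels of stage $t$. For a pixel $(i,j)$ with row class $\alpha$ and column class $\alpha'$, and for $s\in[S]$, put

$$
I=I_{1-\alpha',t,s},\qquad J=J_{\alpha,t,s}.
$$

The sets $\{i\}\times J$, $I\times J$ and $I\times\{j\}$ all have label $(t,s)$. We call $I\times J$ the *pivot*. Discard the singular values of $X_{I,J}$ that are at most $2\lambda$, and let $G$ be the pseudoinverse of the result. Define

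$$
\operatorname{Den}_t(X)_{ij}=\operatorname*{median}_{s\in[S]}\ X_{i,J}\,G\,X_{I,j}.
$$

Each term is a pseudoskeleton approximation in the sense of [16].

**Lemma 2.** Suppose that $X=F+\Theta+N$ on the pixels with labels $(t,s)$, $s\in[S]$, where:

- $F$ is a fixed matrix with $F=UU^TFVV^T$;
- $\Theta$ is a fixed matrix with $|\Theta_{ij}|\le\beta$, and the mean of $|\Theta_{ij}|$ on every segment is at most $\beta/K$;
- the $N_{ij}$ are independent and centered, with variance at most $v$ and absolute value at most $u$.

If $\sqrt{vk\log n}+u\log n\le k\beta/(CK)$ for a sufficiently large $C$, then, except with probability $n^{-10}$,

$$\|\operatorname{Den}_t(X)-F\|_\sharp\le825\beta.$$

The proof is given in Appendix A.

### 3.4 The proposed algorithm

Let $n_3=2$. The algorithm maintains an invertible $2\times2$ matrix $W$ and an array $Y$ of vectors such that

$$
\operatorname{err}(WL-Y)\le\eta,\tag{3.7}
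$$

where $W$ acts on each tube. Thus the error at each pixel, after removing a common constant, lies in a known ellipse. Each stage halves the area of this ellipse.

**Calibration at stage $t$.** Put $\zeta_{ij}=WH_{ij}-Y_{ij}$. For $\alpha=0,1$, fix a segment $\Sigma_\alpha\subseteq I_{\alpha,t,0}\times J_{\alpha,t,0}$. The *candidate centers* are the vectors $\zeta_{ij}$ with $(i,j)\in\Sigma_0$. For each candidate $c$, let $\widehat m(c)$ and $\widehat A(c)$ be the averages of $w(\zeta_{ij}-c)$ and $D\psi(\zeta_{ij}-c)$ over $\Sigma_1$. Select the candidate $c$ with the largest $\widehat m(c)$, and write $\widehat m,\widehat A$ for its two averages.

A pair $(e,g)$ of vectors in $\mathbb R^2$ is *admissible* if

$$
|e|=1,\qquad \widehat Ag=e,\qquad |g|\le\frac{2}{\gamma\widehat m}.
$$

By Lemma 1(1), the largest eigenvalue $a$ of $\widehat A$ is at least $\gamma\widehat m/2$. Its unit eigenvector $e$, together with $g=e/a$, is therefore always admissible.

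For an admissible pair, define on the pixels of stage $t$

$$
X_{ij}=e^TY_{ij}+g^T\psi(\zeta_{ij}-c).\tag{3.8}
$$

We apply $\operatorname{Den}_t$ with $\beta=C_1\eta^2/\gamma$, where $C_1$ is the absolute constant in the proof of Lemma 4.

**Algorithm 1 (two-band recovery).**

1. Draw the partition. Set $W=\frac{\eta}{\sqrt KM}\mathrm{Id}$, $Y=0$ and $t=1$.
2. While $\|W\|\le1/\sigma$:
   - Calibrate at stage $t$. Take the top eigenpair $(a,e)$ of $\widehat A$, put $g=e/a$, and choose a unit vector $e_\perp\perp e$.
   - Form $X$ by (3.8).
   - Update
   $$W\leftarrow\begin{pmatrix}4e^T\\ \tfrac12e_\perp^T\end{pmatrix}W,\qquad Y\leftarrow\begin{pmatrix}4\operatorname{Den}_t(X)\\ \tfrac12e_\perp^TY\end{pmatrix},\qquad t\leftarrow t+1.$$
3. Choose unit vectors $q,f$ with $q^TW=\|W\|f^T$. Return $f$ and $z=q^TY/\|W\|$.

### 3.5 Convergence analysis

In the next two lemmas we condition on all stages before $t$, which fixes $W$ and $Y$. We assume (3.7) and $\mathbb P(|WE|\le1)\ge p$. Write

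$$
WL-Y=c_*+\Delta,\qquad \|\Delta\|_\sharp\le\eta,\qquad \xi=WE+c_*.
$$

On the pixels of stage $t$ we then have $\zeta_{ij}=\xi_{ij}+\Delta_{ij}$, where the $\xi_{ij}$ are independent copies of $\xi$. Define

$$
m(c)=\mathbb E\,w(\xi-c),\qquad A(c)=\mathbb E\,D\psi(\xi-c).
$$

The constants $C$ in these lemmas do not depend on $c_0$.

**Lemma 3 (calibration).** Except with probability $n^{-10}$, every candidate satisfies

$$
|\widehat m(c)-m(c)|+\|\widehat A(c)-A(c)\|\le\frac{C\eta}{\sqrt K}\max\{m(c),p\},\tag{3.9}
$$

and the selected candidate satisfies

$$
m\ge p/11,\qquad \widehat m\ge m/2,\qquad \|\widehat A-A\|\le C\eta m/\sqrt K.\tag{3.10}
$$

*Proof.* Condition on $\Sigma_0$ and fix a candidate $c$. By Lemma 1(3), replacing $\xi$ by $\xi+\Delta_{ij}$ changes either expectation by at most $Cm(c)|\Delta_{ij}|$. The mean of $|\Delta_{ij}|$ on $\Sigma_1$ is at most $\eta/\sqrt K$.

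Each summand has norm at most $1$ and second moment at most $3m(c)$. By Bernstein's inequality and a union bound over the candidates, the averages differ from their expectations by at most

$$
C\Big(\sqrt{\frac{m(c)\log n}{k}}+\frac{\log n}{k}\Big)\le\frac{\eta}{\sqrt K}\max\{m(c),p\},
$$

except with probability $n^{-11}$. The last inequality uses (3.5). This proves (3.9).

Except with probability $(1-p)^{k/2}\le n^{-11}$, some pixel of $\Sigma_0$ has $|WE_{ij}|\le1$. Its candidate $c$ satisfies $|\xi-c|\le3$ whenever $|WE|\le1$, so $m(c)\ge p/10$. For small $c_0$, the selection rule and (3.9) imply that the selected candidate has $m\ge p/11$. The rest of (3.10) follows from (3.9). ∎

**Lemma 4 (contraction in one direction).** Suppose that (3.10) holds. Let $(e,g)$ be an admissible pair determined by the calibration. Then, except with probability $n^{-10}$,

$$
\operatorname{err}\big(e^TWL-\operatorname{Den}_t(X)\big)\le\eta/8.
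$$

*Proof.* Condition also on the calibration pixels. Admissibility and (3.10) give $|g|\le4/(\gamma m)$. By Taylor's formula and Lemma 1(3),

$$
\mathbb E\,\psi(\xi+\Delta_{ij}-c)=h+A\Delta_{ij}+O(m|\Delta_{ij}|^2),\qquad h=\mathbb E\,\psi(\xi-c).
$$

Moreover, $|Ag-e|=|(A-\widehat A)g|\le C\eta/(\gamma\sqrt K)$. Hence $\mathbb EX_{ij}=F_{ij}+\Theta_{ij}$, where

$$
F_{ij}=e^TWL_{ij}+g^Th-e^Tc_*,\qquad |\Theta_{ij}|\le\frac C\gamma\Big(|\Delta_{ij}|^2+\frac{\eta|\Delta_{ij}|}{\sqrt K}\Big).
$$

The same expansion defines $F$ and $\Theta$ on all pixels. Since the ranges of $U$ and $V$ contain $\mathbf 1$, we have $F=UU^TFVV^T$. This is why no symmetry of the law is needed. The bound $\|\Delta\|_\sharp\le\eta$ shows that $\Theta$ satisfies the hypothesis of Lemma 2 with $\beta=C_1\eta^2/\gamma$, for an absolute constant $C_1$.

Let $N=X-\mathbb EX$. Lemma 1 and Jensen's inequality give

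$$
\mathbb E|\psi(\xi+\Delta_{ij}-c)|^2\le(3m)^{1-\gamma}\le Cm,
$$

because $m\ge1/n$ and $\gamma=1/\log n$. Thus we may take

$$
v=\frac{C}{\gamma^2p},\qquad u=\frac{C}{\gamma p}.
$$

The variance is of order $1/p$ rather than $1/p^2$, which is the source of the improvement.

Fix $c_0$ small enough that $825C_1c_0\le1/8$. Since $\beta=C_1c_0^2\gamma$, the remaining hypothesis of Lemma 2 follows from (3.5). That lemma bounds the error by $825\beta\le\eta/8$. ∎

*Proof of Theorem 1.* Initially $\|WL\|_\sharp\le\eta$, so (3.7) holds. Inside the loop, $\|W\|\le1/\sigma$ gives $\mathbb P(|WE|\le1)\ge p$, and Lemmas 3 and 4 apply. After the update, each coordinate of $WL-Y$ has error at most $\eta/2$. Thus (3.7) is preserved.

Every update doubles $|\det W|$. After $t$ updates,

$$
\|W\|\ge|\det W|^{1/2}=2^{t/2}\frac{\eta}{\sqrt KM},
$$

so the loop ends within $T$ stages. At that point,

$$
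\operatorname{err}(f^TL-z)\le\eta/\|W\|\le\eta\sigma,\tag{3.11}
$$

which implies (3.2). The total failure probability is at most $(2T+1)n^{-10}\le n^{-8}$. ∎

### 3.6 Fusion of band pairs

*Proof of Theorem 2.* Run Algorithm 1 on every pair of bands. All runs succeed with the stated probability. Pad the resulting unit vectors with zeros, and let $\Gamma$ be the matrix with these rows. Stacking the outputs gives vectors $z_{ij}$ and a constant vector $c'$ such that

$$
|z_{ij}-\Gamma L_{ij}-c'|\le n_3\sigma/\sqrt2.
$$

We claim that the second smallest eigenvalue of $\Gamma^T\Gamma$ is at least $1/(2n_3)$. Let $Q\in\mathbb R^{n_3\times2}$ have orthonormal columns. Choose two rows forming a submatrix $Q_0$ of largest absolute determinant. By Cramer's rule, every entry of $QQ_0^{-1}$ has absolute value at most $1$. Hence

$$\|Q_0^{-1}\|=\|QQ_0^{-1}\|\le\sqrt{2n_3}.$$

One row of $\Gamma$ is a unit vector supported on the two chosen coordinates, so $\|\Gamma Q\|\ge1/\sqrt{2n_3}$. The Courant–Fischer theorem proves the claim.

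Let $\ell$ be a unit eigenvector for the smallest eigenvalue of $\Gamma^T\Gamma$, and put $P=\mathrm{Id}-\ell\ell^T$. Then $(\Gamma P)^+\Gamma=P$ and $\|(\Gamma P)^+\|\le\sqrt{2n_3}$. The estimate $\widehat L_{ij}=(\Gamma P)^+z_{ij}$ has the required accuracy. ∎

### 3.7 Exact detection

Once the ellipse is very thin, only anomalies in a narrow strip receive appreciable weight. Under (3.3), the remaining direction can then be contracted as well.

*Proof of Theorem 3.* Primes denote restriction to the first two bands.

**Step 1: a thin ellipse.** Run Algorithm 1 on $\mathcal H'$ with $\sigma=\varepsilon/n$, obtaining $f$ and $z$. Choose a unit vector $f_\perp\perp f$ and reset

$$
W=\begin{pmatrix}f^T/(2\sigma)\\ \omega f_\perp^T\end{pmatrix},\qquad Y=\begin{pmatrix}z/(2\sigma)\\0\end{pmatrix},\qquad \omega=\frac{\eta}{2\sqrt KM}.
$$

By (3.11), each coordinate of $WL'-Y$ has error at most $\eta/2$. We continue with the unused stages $T+1,\dots,2T$. Lemmas 3 and 4 apply for every $\omega$, because $E$ has mass $p$ at zero.

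**Step 2: the second direction.** Fix any center $c$. The first coordinate of $\xi-c$ has absolute value at most $n/2$ only when $E'$ lies in a strip of the form in (3.3). Outside this strip, $w(\xi-c)\le2/n\le p/100$. Consequently,

$$
0\le m(c)-p\,w(c_*-c)\le p/50,\qquad \|A(c)-p\,D\psi(c_*-c)\|\le p/50.
$$

For small $c_0$, the error in (3.9) is therefore at most $p/100$.

Except with probability $n^{-10}$, the segment $\Sigma_0$ contains a clean pixel. Its candidate lies within $\eta$ of $c_*$ and has $m\ge0.99p$. The selected center thus has $m\ge0.97p$, so $x=c_*-c$ satisfies $w(x)\ge0.95$. Since $w(x)^2\le1/(1+|x|^2)$, we get $|x|^2/(1+|x|^2)\le0.1$. Formula (3.4) now gives $D\psi(x)\succeq0.76\,\mathrm{Id}$. It follows that

$$
\widehat A\succeq\tfrac p2\mathrm{Id},\qquad \widehat m\le2p.
$$

Hence $e=(0,1)^T$ and $g=\widehat A^{-1}e$ form an admissible pair.

Replace $\omega$ by $4\omega$, and replace the second coordinate of $Y$ by $4\operatorname{Den}_t(X)$. By Lemma 4, both coordinates still have error at most $\eta/2$. Within $T$ such stages we reach $\omega\ge1/(2\sigma)$, so that $\|W^{-1}\|\le2\sigma$. The residuals $\rho_{ij}=H'_{ij}-W^{-1}Y_{ij}$ then satisfy

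$$
|\rho_{ij}-E'_{ij}-\bar c|\le2\sigma\eta\le\varepsilon/8\tag{3.12}
$$

for one constant vector $\bar c$.

**Step 3: detection.** By Chernoff's inequality, at least $pn^2/2$ pixels are clean. For each pixel $(i,j)$, fewer than $pn^2/2$ anomalous pixels have their value of $E'$ within $\varepsilon$ of $E'_{ij}$. This follows from (3.3) and Chernoff's inequality after conditioning on $E_{ij}$. Both statements hold for all pixels, except with probability $n^{-10}$.

Choose the residual $\rho_0$ that has the most residuals within distance $\varepsilon/4$. By (3.12), a clean pixel has at least $pn^2/2$ such neighbors, while every pixel has fewer than $pn^2/2$ anomalous neighbors. Thus $\rho_0$ has a clean neighbor, and $|\rho_0-\bar c|\le3\varepsilon/8$.

Flag $(i,j)$ when $|\rho_{ij}-\rho_0|>\varepsilon/2$. By (3.12), no clean pixel is flagged, and every pixel with $|E'_{ij}|>\varepsilon$ is flagged. The total failure probability so far is at most $(5T+2)n^{-10}\le n^{-8}$, which proves part (1).

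**Step 4: completion.** Under the hypothesis of part (2), every anomaly has $|E'_{ij}|>\varepsilon$, except with probability $\delta$. The unflagged set is then exactly the clean set. The clean set contains each pixel independently with probability $p$. By Fact 3, nuclear norm completion from it returns all $n_3$ bands of $\mathcal L$, except with probability $5n_3(2n)^{-10}$. Finally, $\mathcal E=\mathcal H-\mathcal L$. ∎

**Remark 3.** If the tubes of $\mathcal L$ span the range of $B$, this range is recovered too. Each anomaly then splits uniquely into a component in that range and an orthogonal component. These are the spatial and spectral anomalies of LTD, under the convention that the tubes of $\mathcal E_1$ are orthogonal to the range of $B$.

### 3.8 Complexity analysis

We count real arithmetic operations and charge cubic time for a singular value decomposition. A stage needs $O(k^2)$ operations for calibration, $4S$ decompositions of size at most $2k$, and $O(Sn^2K)$ operations for the skeleton products and medians. Since $TS\le n/k$ and $K\le k$, Algorithm 1 costs $O(TS(k^3+n^2K))=O(n^3)$. Theorem 2 uses $O(n_3^2)$ runs. Detection in Theorem 3 reads only two bands, and completion solves one semidefinite program per band.

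## 4. Optimality

The first lower bound applies to all estimators, even those that know the anomaly law.

**Theorem 4.** There is an absolute constant $c_1>0$ with the following property. Let $n$ be a sufficiently large multiple of $4$, let $5\le K\le\sqrt n$, and let $\sigma>0$. Consider $K$-incoherent two-band backgrounds with $|L_{ij}|\le3\sigma$.

1. There is a law with $\mathbb P(|E|\le\sigma)\ge c_1K^2/n$ for which every estimator $(f,z)$ fails to achieve (3.2) with probability at least $1/2$ on some background.
2. There is a law with $\mathbb P(|E|\le\sigma)\ge c_1K/\sqrt n$ for which the same holds when $f=(1,0)^T$ is prescribed. This also holds for images with one band.

The proof is given in Appendix B. Part (1) shows that (3.1) is optimal for Theorem 1 up to logarithms. Part (2) shows that one band does not suffice, and that the exceptional direction in Theorem 2 cannot be removed.

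**Remark 4.** The order $1/n$ is necessary in Theorem 3 even if the clean positions are revealed. Let $L_{ij}=(x_i,0,\dots,0)$, where $x$ is a nearly balanced sign vector, and compare it with the background obtained by flipping $x_1$. Both are $3$-incoherent. Take $p\le1/(4n)$ and Gaussian anomalies with standard deviation $4\sqrt n$ in each band. The two data laws then have total variation distance at most $np+1/4\le1/2$.

We next consider the convex model

$$
\min_{\mathcal X}\ \|\mathcal X\|_{\mathrm{TNN}}+\lambda\sum_{i,j}|H_{ij}-X_{ij}|,\tag{4.1}
$$

where $\|\cdot\|_{\mathrm{TNN}}$ is the sum of the nuclear norms of the Fourier slices [2].

**Theorem 5.** Fix $n_3$, and let $L_{ij}=(1,0,\dots,0)$ for all pixels. Let $E$ be zero with probability $p=o(n^{-1/2})$ and standard Gaussian otherwise. With probability tending to one, $\mathcal L$ does not minimize (4.1) for any $\lambda>0$.

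The proof is given in Appendix C. On the same instances with $n_3\ge2$, Theorem 3 gives exact recovery once $p\ge C\log^7n/n$.

## 5. Conclusion

With one band, not knowing which pixels are clean costs a square root. With two bands, bounded $K$ and polynomial dynamic range, it costs only logarithmic factors. This holds for every anomaly law, apart from one spectral direction and a constant, and it gives exact recovery for nondegenerate laws.

The results assume additive, independent and identically distributed anomalies. They concern the algorithm above, not the alternating minimization scheme of [1], and the constants and logarithms are not optimized. The factor $K^2$ is optimal for stable entrywise recovery, but we do not know whether exact recovery needs it. In particular, for random signs, bounded joint incoherence and rank above about $n^{1/3}$, the condition of [5] is weaker than ours.

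## References

[1] Q. Yu, Y.-H. Dai and M. Bai. Spectral-spatial extraction through layered tensor decomposition for hyperspectral anomaly detection. arXiv:2503.05183, 2025.

[2] Z. Zhang, G. Ely, S. Aeron, N. Hao and M. Kilmer. Novel methods for multilinear data completion and de-noising based on tensor-SVD. *CVPR*, 2014.

[3] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.

[4] A. Ganesh, J. Wright, X. Li, E. J. Candès and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. *ISIT*, 2010.

[5] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory* 59, 2013. arXiv:1104.0354.

[6] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021. arXiv:2111.02966.

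[7] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *J. Mach. Learn. Res.* 16, 2015. arXiv:1306.2979.

[8] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[9] S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.

[10] S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[11] J. J. Metzner and E. J. Kapturowski. A general decoding technique applicable to replicated file disagreement location and concatenated code decoding. *IEEE Trans. Inf. Theory* 36, 1990.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[13] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

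[14] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.

[15] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory* 61, 2015.

[16] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261, 1997.

## Appendix A. Proof of Lemma 2

**Pivots.** On any product of a row group and a column group, the absolute row and column sums of $\Theta$ are at most $2k\beta/K$. The spectral norm of that block is therefore at most $2k\beta/K=2\lambda/3$. By Fact 2, each of the $4S$ pivots satisfies $\|N_{I,J}\|\le\lambda/3$, except with probability $n^{-13}$. Call such a pivot *good*.

For a good pivot, write $X_0=X_{I,J}=F_0+\Xi$, where $F_0=F_{I,J}$ and $\|\Xi\|\le\lambda$. Weyl's inequality gives $\operatorname{rank}G\le\operatorname{rank}F_0\le K$. Also $\|G\|\le1/(2\lambda)$, and $GX_0$ and $X_0G$ are orthogonal projections. Hence $\|GF_0\|$ and $\|F_0G\|$ are at most $3/2$. The identity

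$$
F_0GF_0-F_0=(X_0GX_0-X_0)+\Xi-\Xi GX_0-X_0G\Xi+\Xi G\Xi
$$

gives $\|F_0GF_0-F_0\|\le11\lambda/2$. Therefore

$$
\Phi=\begin{pmatrix}F_0GF_0-F_0&\lambda F_0G\\ \lambda GF_0&\lambda^2G\end{pmatrix}\quad\text{satisfies}\quad\|\Phi\|\le9\lambda.
$$

**Systematic error.** Let $U_i$ and $V_j$ denote rows of $U$ and $V$. Put $a_i^T=U_iU_I^+$ and $d_j^T=V_jV_J^+$. Then

$$
F_{i,J}=a_i^TF_0,\qquad F_{I,j}=F_0d_j,\qquad F_{ij}=a_i^TF_0d_j.
$$

Define the stacked vectors $x_i=(a_i;\Theta_{i,J}^T/\lambda)$ and $y_j=(d_j;\Theta_{I,j}/\lambda)$. The systematic error of repetition $s$ is

$$
D^s_{ij}:=(F+\Theta)_{i,J}\,G\,(F+\Theta)_{I,j}-F_{ij}=x_i^T\Phi y_j.
$$

By (3.6), $|a_i|^2\le2K/k$. Also $|\Theta_{i,J}|^2\le2k\beta^2/K$. The same bounds hold for columns, so

$$
|x_i|^2\le3K/k,\qquad|y_j|^2\le3K/k.
$$

For any row group $I'$, (3.6) gives $\|U_{I'}U_I^+\|\le2$. Thus the matrix with rows $x_i^T$, $i\in I'$, has norm at most $3$. The same holds for the $y_j$ in any column group.

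All pixels of a segment use the same pivot. Hence $|D^s_{ij}|\le81\beta$, and the Euclidean norm of $D^s$ on a segment is at most $27\lambda\sqrt{3K/k}$. Segments have at least $k/2$ pixels. When all pivots are good, it follows that

$$
\|D^s\|_\sharp\le81\sqrt6\,\beta\le200\beta.\tag{A.1}
$$

**Fluctuation.** Fix $(i,j)$ and condition on its $S$ pivots, assumed good. At most two repetitions have $i\in I$ or $j\in J$. For the others, the sets $\{i\}\times J$ and $I\times\{j\}$ are pairwise disjoint and disjoint from these pivots.

The remaining error of such a repetition is

$$
N_{i,J}G(F+\Theta)_{I,j}+(F+\Theta)_{i,J}GN_{I,j}+N_{i,J}GN_{I,j}.
$$

The three terms are centered and uncorrelated. We have $|G(F+\Theta)_{I,j}|\le2|y_j|$ and $|(F+\Theta)_{i,J}G|\le2|x_i|$, as well as $\|G\|_F^2\le K/(4\lambda^2)$. The hypothesis gives $v\le k\beta^2/K^2$, so the variance is at most

$$
\frac{24vK}{k}+\frac{v^2K}{4\lambda^2}\le\frac{25\beta^2}{K}.
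$$

By Chebyshev's inequality, the fluctuation exceeds $25\beta/\sqrt K$ in absolute value with probability at most $1/25$. These repetitions are conditionally independent. By Hoeffding's inequality, at least $3S/4$ repetitions obey this bound, except with probability $n^{-13}$.

**The median.** At least $S/2$ repetitions have an absolute error no smaller than that of the median. At least $S/4$ of them obey the fluctuation bound. Therefore

$$
|\operatorname{Den}_t(X)_{ij}-F_{ij}|\le\frac{25\beta}{\sqrt K}+\frac4S\sum_{s=1}^S|D^s_{ij}|.
$$

Take a union bound over pivots and pixels, and apply $\|\cdot\|_\sharp$. By (A.1), the result is at most $825\beta$, except with probability $(4S+n^2)n^{-13}\le n^{-10}$. ∎

## Appendix B. Proof of Theorem 4

**The backgrounds.** Put $h=n/4$ and $d=\lfloor(K-1)/4\rfloor$, so that $K/9\le d\le\sqrt n/4$. Let $Q$ be uniform on $\{\pm1\}^{h\times d}$, conditioned on

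$$\tfrac h2\mathrm{Id}\preceq Q^TQ\preceq2h\,\mathrm{Id}.$$

By Fact 1, this event has probability at least $1/2$ for large $n$.

Take independent copies $Q^1,Q^2$ and independent uniform vectors $x^1,x^2\in\{\pm1\}^h$. With $o_1=(1,-1,1,-1)^T$ and $o_2=(1,-1,-1,1)^T$, define band $a$ by

$$
F^a=\frac{2\sigma}{d}\,(o_ao_a^T)\otimes\big(Q^a(Q^a)^T\operatorname{diag}(x^a)\big).
$$

Its entries have absolute value at most $2\sigma$. The two column spaces are orthogonal to each other and to $\mathbf 1$, and each has leverage scores at most $2d/n$. The same holds for the row spaces. Since $1+4d\le K$, the background is $K$-incoherent. For $j\in[h]$,

$$
F^a_{jj}-F^a_{j,j+h}=4\sigma x^a_j.\tag{B.1}
$$

**An information bound.** Add independent $N(0,\tau^2)$ noise to one band, where $\tau^2=128\sigma^2n/d^2$. Fix its sign vector and average over $Q$. Let $\chi^2$ be the chi-square divergence of the resulting law from pure noise. The Gaussian second moment formula gives

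$$
1+\chi^2=\mathbb E_{Q,Q'}\exp\Big(\frac{64\sigma^2}{d^2\tau^2}\|Q^TQ'\|_F^2\Big)=\mathbb E_{Q,Q'}\exp\Big(\frac{\|Q^TQ'\|_F^2}{2n}\Big),
$$

where $Q'$ is an independent copy of $Q$.

Removing the conditioning on $Q'$ costs a factor of at most $2$. Let $q$ be a uniform sign vector and $g$ a standard Gaussian vector. Using $\cosh y\le\exp(y^2/2)$, we obtain

$$
\mathbb E_q\exp\frac{|Q^Tq|^2}{2n}=\mathbb E_{g,q}\exp\frac{q^TQg}{\sqrt n}\le\mathbb E_g\exp\frac{|Qg|^2}{2n}=\det\Big(\mathrm{Id}-\frac{Q^TQ}{n}\Big)^{-1/2}\le2^{d/2}.
$$

Thus $1+\chi^2\le2^{1+d^2/2}$. The relative entropy from pure noise is at most $1+d^2/2$ bits for every sign vector. This also bounds the mutual information between the sign vector and the observed band.

**Part (1).** Take $E\sim N(0,\tau^2\mathrm{Id})$. Then

$$\mathbb P(|E|\le\sigma)=1-\exp\big(-d^2/(256n)\big)\ge c_1K^2/n.$$

The data carry at most $2+d^2$ bits about $(x^1,x^2)$. If (3.2) holds, then (B.1) gives

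$$
\Big|\frac{z_{jj}-z_{j,j+h}}{4\sigma}-f_1x_j^1-f_2x_j^2\Big|\le\frac12\qquad(j\in[h]).
$$

One coordinate of $f$ has absolute value at least $1/\sqrt2$. The corresponding sign vector is therefore determined by the output and the other sign vector. A successful output thus confines $(x^1,x^2)$ to at most $2^h$ of its $4^h$ values. By Fano's inequality for lists, the average success probability is at most $(d^2+3)/h\le1/2$.

**Part (2).** Set the second band of the background and of the noise to zero, or omit it. Keep $N(0,\tau^2)$ noise in the first band. Then

$$\mathbb P(|E|\le\sigma)\ge\frac{\sigma}{3\tau}\ge\frac{c_1K}{\sqrt n}.$$

By (B.1), a successful estimate of the first band determines $x^1$. Fano's inequality again bounds the success probability by $1/2$. ∎

## Appendix C. Proof of Theorem 5

For a unit vector $y\in\mathbb R^{n_3}$ and $t>0$, add $ty$ to every tube in row $1$ of $\mathcal L$, and subtract $ty$ from every tube in row $2$. The $l$-th Fourier slice still has rank one. Its nuclear norm is

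$$\sqrt n\,\big(n+2t^2|\widehat y_l|^2\big)^{1/2},$$

where $\widehat y$ is the discrete Fourier transform of $y$. Thus the tensor nuclear norm has derivative zero at $t=0$.

Let $N_0$ be the number of clean pixels in the two rows. Let $s_i$ be the sum of $E_{ij}/|E_{ij}|$ over the anomalous pixels of row $i$. The right derivative of (4.1) at $t=0$ equals

$$\lambda\big(N_0-y^T(s_1-s_2)\big).$$

Optimality of $\mathcal L$ for any $\lambda>0$ therefore requires $|s_1-s_2|\le N_0$.

Since $\mathbb EN_0=2pn$, we have $N_0/\sqrt n\to0$ in probability. By the central limit theorem, $(s_1-s_2)/\sqrt n$ converges in distribution to $N(0,(2/n_3)\mathrm{Id})$. The required inequality therefore has probability tending to zero. ∎
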